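# Scheduling–LPs Need Few Random Bits

Claude

*Autonomous unpublished manuscript*

### Job-by-Job Guarantees from Short Lists of Schedules

**Abstract.** Randomized rounding of a time-indexed LP schedules jobs with release dates on unrelated parallel machines so that every job is expected to complete by twice its LP completion time. The known derandomization keeps only the weighted sum of these bounds. We determine how much randomness is needed to keep all of them. If the random choice is restricted to $K$ nonpreemptive schedules, the best job-by-job factor relative to this LP is $2+\Theta(1/K)$, independently of the numbers of jobs and machines. Thus $\log_2(1/\varepsilon)+O(1)$ random bits are necessary and sufficient for the factor $2+\varepsilon$. The schedules are computed off-line and deterministically, in time polynomial in $K$ and the size of the LP solution. The constant in the upper bound is absolute but very large.

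We also consider all roundings that draw a machine and an arrival time independently for each job, with bounded expected work rate, and then serve the jobs first come, first served. For each of them there exists a list of constantly many schedules that preserves every expected completion time up to a factor $1+\varepsilon$. This includes the 1.8786-approximation of Im and Li.

## 1 Introduction

A randomized scheduling algorithm often proves more than its performance guarantee states. The analysis bounds the expected completion time of each job separately, and the weights enter only in the last line. Such a job-by-job bound is a promise to every owner of a job, and it holds for all weight vectors at once. In this paper we ask how many different schedules an algorithm must be prepared to output in order to make this promise.

The model is as follows. There are $n$ jobs and $m$ unrelated machines. Job $j$ has an integral processing time $p_{ij}>0$ and an integral release date $r_{ij}\ge0$ on machine $i$. It must be processed without interruption on one machine, and $C_j$ denotes its completion time. A *$K$-lottery* is a probability distribution on at most $K$ feasible schedules.

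Schulz and Skutella [SS97] read a solution of a time-indexed LP as a probability distribution for each job, and they obtain $E[C_j]\le 2C_j^{LP}$ for all $j$. The factor 2 is tight for their LP. They remark that their algorithm can produce exponentially many schedules, that pairwise independence suffices, and that the job-by-job bounds are lost when the method of conditional probabilities is applied. Im and Li [IL16] later reached the factor 1.8786, again job by job, with a stronger LP. To our knowledge this is the best published guarantee for $R\,|\,r_j\,|\sum w_jC_j$. At the other extreme, a single schedule gives job-by-job bounds with larger constants, for example 3 on one machine and 4 on identical machines for LPs in completion time variables [HSSW97].

The general methods for shrinking a lottery all leave a dependence on $n$. Carathéodory's theorem gives $n+1$ schedules, and a pairwise independent sample space also grows with $n$. Sampling [Alt94, LY94] needs order $\log n$ draws to preserve $n$ bounded expectations. Short lotteries have recently been studied in voting [JP26]. They are also related to fair repetitive scheduling [HMN+25, FRS26], where each client's completion times are added over a given number of days.

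We show that the dependence on $n$ can be removed, and we determine the rate. Relative to the LP of [SS97], the best factor of a $K$-lottery lies between $2+1/K$ and $2+c/K$ for an absolute constant $c$ (Theorem 1). Relative to the stronger LP, a number of schedules depending only on $\varepsilon$ achieves $1.8786+\varepsilon$ (Corollary 15). These results concern the size of the lottery. They do not lower the approximation ratio for a fixed weight vector.

The rate $1/K$ leaves no room for sampling errors. Our approach is to split the bound $2C_j^{LP}$ into a waiting part and a processing part, and to gain a constant factor on the waiting part. This gain pays for all errors that are proportional to waiting times. It comes from mixing two rounding rules. One exploits that a busy machine is not idle, as in [IL16]. The other makes long jobs avoid each other, in the spirit of [BSS16], and delays them, as is common on-line [HV96]. We also borrow filtering [LV92], the grouping of Shmoys and Tardos [ST93], iterated rounding [BF81, KLR+87], recursive halving as in [DS03], and a two-pass coloring argument from [KOS+17].

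Section 2 states the main result and proves the lower bound. Sections 3 to 5 analyze the three steps of the algorithm. Section 6 treats other independent roundings.

## 2 Lotteries for Unrelated Parallel Machines with Release Dates

The relaxation $(LP_R)$ of [SS97] has a variable $y_{ijt}\ge0$ for the time that machine $i$ spends on job $j$ in $(t,t+1]$. It requires $y_{ijt}=0$ for $t<r_{ij}$, and

$$\sum_{i,t}\frac{y_{ijt}}{p_{ij}}=1,\qquad \sum_j y_{ijt}\le1,\qquad C_j^{LP}=\sum_{i,t}\Big(\frac{y_{ijt}}{p_{ij}}\big(t+\tfrac12\big)+\tfrac12y_{ijt}\Big).$$

Given a feasible $y$, let job $j$ pick $(i,t)$ with probability $y_{ijt}/p_{ij}$. Set $i_j=i$ and draw $t_j$ uniformly from $(t,t+1]$. Then $t_j\ge r_{i_jj}$, and for every machine $i$ and interval $I$,

$$\sum_j p_{ij}\Pr(i_j=i,\ t_j\in I)\le |I|. \tag{1}$$

With $M_j=E[t_j]$ and $P_j=E[p_{i_jj}]$ we have $C_j^{LP}=M_j+P_j/2$.

Let $\rho_K$ be the infimum of all $\rho$ such that, for every instance and every feasible $y$, some $K$-lottery has $E[C_j]\le\rho\,C_j^{LP}$ for all $j$.

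**Theorem 1.** *There is an absolute constant $c$ such that, for all $K\ge1$,*
$$2+\frac1K\le\rho_K\le2+\frac cK .$$
*The upper bound is attained by the uniform distribution on a list whose length is a power of two. The list can be computed deterministically in time polynomial in $K$ and the size of the instance and of $y$.*

We begin with the lower bound and the case of one schedule.

**Lemma 2.** *We have $\rho_K\ge2+1/K$, even for optimal $y$ and machine-independent release dates.*

*Proof.* Take $p\ge2$ machines. Job 0 is released at time 0 and has processing time $p$ on every machine. For each machine $i$ and $t=1,\dots,p$, job $(i,t)$ is released at time $t$ and has processing time 1 on $i$ and $2p$ elsewhere. Let $y$ process job 0 on all machines in $(0,1]$, and job $(i,t)$ on $i$ in $(t,t+1]$. The LP completion times $(p+1)/2$ and $t+1$ are the smallest possible for each job, so $y$ is optimal for all weights.

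Consider a $K$-lottery with factor at most 3. Suppose its $k$-th schedule has probability $\lambda_k$ and starts job 0 at time $x_k$ on machine $i$. If $x_k<p$, let $t=\lfloor x_k\rfloor+1$. Job $(i,t)$ completes no earlier than $t+p$ in this schedule and no earlier than $t+1$ in the others. Hence $t+1+\lambda_k(p-1)\le3(t+1)$, which gives $x_k\ge\lambda_k(p-1)/2-2$. The last inequality also holds if $x_k\ge p$.

Since $\sum_k\lambda_k^2\ge1/K$, we get $E[C_0]\ge p+(p-1)/(2K)-2$. Divide by $(p+1)/2$ and let $p\to\infty$. □

The next lemma is a routine use of filtering and rounding; compare [CSV12].

**Lemma 3.** *A single schedule with $C_j\le28\,C_j^{LP}$ for all $j$ can be computed in polynomial time.*

*Proof.* Let $d_j$ be the smallest power of two that is at least $C_j^{LP}$. Condition the draw of $j$ on $t_j+p_{i_jj}/2\le2C_j^{LP}$, an event of probability at least $1/2$. This assigns $j$ fractionally to bins $(i,d_j)$ with $r_{ij}\le2d_j$ and $p_{ij}\le4d_j$. By (1), the bins $(i,d')$ with $d'\le d$ have total load at most $4d$.

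A fractional assignment can be made integral so that the load of each bin grows by at most the largest processing time in its support [ST93]. Let each machine process its bins in increasing order. Then $C_j\le2d_j+4d_j+8d_j$. □

The main work lies in the following statement.

**Theorem 4.** *There are absolute constants $\eta>0$, $K_0$ and $L$, the last two being powers of two, with the following property. For every power of two $q\ge L$, one can compute in polynomial time a list of $K_0q$ schedules on which the average completion time of each job $j$ is at most*
$$(2-\eta)M_j+P_j+\frac5q\,C_j^{LP}.$$

Theorem 1 follows. If $K\ge K_0L$, we take the largest $q$ with $K_0q\le K$. Otherwise we use Lemma 3.

The list is produced as follows.

**Algorithm Lottery**

1) Replace the distribution of each job by about $qL$ *copies*, each with a machine and a time.
2) Color the copies with $q$ colors, so that every job has about $L$ copies of each color.
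3) For each color, build $K_0$ schedules in which every job uses one of its copies of that color.

We fix three powers of two, $\xi$, $1/\delta$ and $L$, in this order. Each is sufficiently large in terms of its predecessors. We put
$$\beta=\frac1{32\xi},\qquad\eta=\frac\beta{200},\qquad N=qL.$$
In Sections 3 to 5, the constants hidden in $O(\cdot)$ do not depend on these parameters.

*Remark 5.* Apart from the release dates, the proofs use only (1) and the values $M_j$ and $P_j$. They therefore apply to the interval-indexed LP of [SS97, Section 5] with $\varepsilon=1/K$, once the drawn times are multiplied by $1+\varepsilon$. Relative to that LP we get the factor $2+O(1/K)$ in time polynomial in $K$ and the input size.

## 3 Discretization

We repeatedly use the following form of the Beck–Fiala theorem.

**Lemma 6** ([BF81, KLR+87]). *Let every column of the matrix $A$ have $\ell_1$-norm at most $\Delta$. Given a vector $x$, one can round each entry up or down in polynomial time so that no entry of $Ax$ changes by more than $\Delta$.*

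Let $\mu_j=M_j+P_j/q$. For job $j$, draw $(i,t)=(i_j,t_j)$ and, independently, a uniform $h\in\{1,\dots,1/\delta\}$. Let $\tau$ be the smallest integral power of $1+\delta$ with

$$\tau\ge\max\{t,\ \delta2^{-h}\mu_j,\ p_{ij}/q\}. \tag{2}$$

We call $(j,i,\tau)$ an *option* with *time* $\tau$ and *size* $p=p_{ij}$. It is *long* if $p>\xi\tau$ and *short* otherwise. It is *late* if $\tau>\mu_j/\delta^2$ and *timely* otherwise.

We have $E[\tau]\le(1+\delta)^2\mu_j$, so the option is late with probability at most $2\delta^2$. The timely options of a job have at most $D$ different times, where $D$ depends only on $\delta$.

Next, remove from the distribution of $j$ the mass $\eta$ with the largest values of $\tau+p$, splitting an atom if necessary. Let $x_o$ be the remaining probability of option $o$, and let $\pi_j$ be the largest remaining value of $\tau+p$. Then
$$\eta\pi_j\le E[\tau+p]\le6\,C_j^{LP}. \tag{3}$$

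We round the numbers $Nx_o/(1-\eta)$ by Lemma 6, using the following rows.

- Each job $j$ has four rows. Their coefficients on the options of $j$ are $1$, the indicator of being late, $\tau/\pi_j$, and $(\pi_j-p)/\pi_j$.
- Each machine and time $\tau$ have one row for the long options and one for the short options, with coefficients $p/(q\tau)$.

All columns have norm at most 5. We create as many *copies* of each option as the rounded number says. Let $S_j$ be the set of copies of job $j$.

**Lemma 7.** *For all jobs $j$, all machines and all $T>0$:*

*(a) $|S_j|$ is within 5 of $N$, and at most $3\delta^2N$ copies of $j$ are late.*

*(b) The copies on the machine with time at most $T$ have total size at most $(1+2\eta)NT$.*

*(c) If $T<T'\le1.5T$, the short copies on the machine with time in $(T,T']$ have total size at most $N(T'-T+\eta T)$.*

*Proof.* Part (a) follows from the first two rows of job $j$. In (b) and (c), the rounding errors form a geometric series of sum $O(qT/\delta)=O(NT/(\delta L))$, which is negligible because $L$ is large. So we need only bound the expected total size of the drawn options and multiply it by $N/(1-\eta)$. For (b), this expected size is at most $T$ by (1).

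For (c), the maximum in (2) lies in $(T/(1+\delta),T']$. It is not attained by $p_{ij}/q$, since the option would then be long. Draws in which it is attained by $t$ contribute at most $T'-T+\delta T$, by (1). In the remaining draws, $t\le T'$ and each job has at most one possible value of $h$. These draws contribute at most $\delta T'$. □

The removal of the mass $\eta$ gives us some tolerance in the probabilities with which copies are used.

**Lemma 8.** *Suppose a lottery always runs job $j$ on the machine of one of its copies, and uses each copy of $j$ with probability at least $(1-\eta)/N$. Suppose also that the expected starting time of $j$ is at most*
$$\frac{2-10\eta}{N}\sum_{s\in S_j}\tau_s+\eta\mu_j .$$
*Then $E[C_j]\le(2-\eta)M_j+P_j+5C_j^{LP}/q$.*

*Proof.* Write $E[\tau]=\bar\tau+\tilde\tau$, where $\bar\tau=\sum_ox_o\tau_o$ and $\tilde\tau$ comes from the removed mass. That mass contributes at least $\eta\pi_j-\tilde\tau$ to $P_j$. Therefore
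$$P_j\ge\pi_j-\sum_ox_o(\pi_j-p_o)-\tilde\tau .$$
All numbers $\pi_j-p_s$ are nonnegative. By the fourth row, the expected processing time of $j$ is thus at most
$$\pi_j-\frac{1-\eta}N\sum_{s\in S_j}(\pi_j-p_s)\le P_j+\tilde\tau+\frac{5\pi_j}N .$$
By the third row, the expected starting time is at most $(2-8\eta)\bar\tau+\eta\mu_j+10\pi_j/N$. Adding the two bounds and using $E[\tau]\le(1+\delta)^2\mu_j$ gives
$$E[C_j]\le(2-\eta)\mu_j+P_j+15\pi_j/N.$$
Finally, $2P_j/q\le4C_j^{LP}/q$, and $15\pi_j/N\le C_j^{LP}/q$ by (3). □

## 4 Coloring the Copies

We order the copies on each machine by time. Among copies with equal time, the timely ones come first, in nondecreasing order of size. Remaining ties are broken in a fixed way. We write $s'\prec s$, and say that $s'$ *precedes* $s$, for this order.

A copy is *ordinary* if it is short and timely, and *patient* otherwise. We put $(b_s,\theta_s)=(1,\,0.8)$ for ordinary copies and $(b_s,\theta_s)=(1.5,\,0.25)$ for patient copies.

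Consider a copy $s$ with time $\tau$ and a color $z$. We define three quantities, each being $1/L$ times the total size of certain copies of color $z$ that precede $s$.

- $W(s,z)$ counts all of them.
- $U(s,z)$ counts the short ones with time at most $0.9\tau$.
- $X(s,z)$ counts the short ones with time above $0.9\tau$ and the long ones with time at most $\theta_s\tau$.

The *price* of color $z$ for $s$ is
$$\varphi(s,z)=(1-\beta+\eta)\big(\tau+W(s,z)\big)+\beta\big(b_s\tau+X(s,z)\big).$$
We omit the argument $z$ when it is the color of $s$. Section 5 will bound expected starting times by prices.

Let $\Phi(s)$ be the average price over the $q$ colors, computed as if all copies on the machine with time at most $\tau$ preceded $s$. It does not depend on the coloring. By Lemma 7(b) and (c),

$$\Phi(s)\le(1-\beta+\eta)(2+2\eta)\tau+\beta(1.9+3\eta)\tau\le(2-15\eta)\tau. \tag{4}$$

The next lemma lets every job pay about its average price.

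**Lemma 9.** *Let a set of copies be partitioned into groups of at most $q$ copies. Let $\psi(s,z)\ge0$ be costs with $\sum_z\psi(s,z)\le\Psi$ for each $s$. In polynomial time, one can color the set so that:*

- *the copies in each group have distinct colors;*
- *a job with $k$ copies in the set has between $k/q-8$ and $k/q+8$ of each color;*
- *the total cost of each job's copies exceeds the sum of their average costs by at most $8\Psi$.*

*Proof.* For $\ell=q,q/2,\dots,1$ we split the colors into blocks of size $\ell$ and keep each copy in one block. Each block will contain at most $\ell$ copies of each group. The current cost of a copy is its average cost over its block.

To halve the blocks, pair up the copies within each group and block, leaving at most one single. Each pair sends one copy to each half. Thus every pair or single makes a binary decision, to which we give the fractional value $1/2$.

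We apply Lemma 6. For each job and block, one row counts the copies sent to the first half. For each job, one row measures the new total cost in units of $2\Psi/\ell$. All columns have norm at most 4. Hence the deviation of a count from its proportional share goes from $e$ to at most $e/2+4$, and the cost of a job grows by at most $8\Psi/\ell$. Summing over $\ell=q,\dots,2$ proves the claim. □

**Lemma 10.** *The copies can be colored in polynomial time so that the following holds.*

*(a) Each job has between $(1-\delta)L$ and $(1+\delta)L$ copies of each color, and at most $\delta L/2$ of them are late.*

*(b) For each job $j$, we have $\sum_{s\in S_j}\varphi(s)\le(2-14\eta)\sum_{s\in S_j}\tau_s+\eta N\mu_j$.*

*(c) For each machine, color and $T>0$:*

- *there are at most $15L/\xi$ long copies with time in $[T,4T]$;*
- *the short copies with time at most $T$ have total size at most $4LT$;*
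- *the ordinary copies with time in $(T,1.25T]$ have total size at most $(0.25+2\eta)LT$.*

*Proof.* We go through the times $\tau$ in increasing order.

*Timely copies.* On each machine, list the long timely copies of time $\tau$ in the reverse of $\prec$, and cut the list into consecutive groups of $q$ copies. The last group may be smaller. Do the same for the short timely copies. Let $\psi(s,z)$ be the price when only copies of time less than $\tau$ are counted. Apply Lemma 9 to all these groups, with $\Psi=2q\tau$, which is valid by (4).

A copy is no larger than the average copy in the previous group of its list. So, outside the first group, each color receives at most a $1/q$ fraction of the total size of a list. For the short list, the first group adds at most $\xi\tau$. If $s$ is long, the long copies of its time and color that precede it lie in later groups. If $s$ is short, no long copy of its time precedes it. It follows that, if $s$ receives color $z$,
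$$\varphi(s)\le\Phi(s)+\frac{2\xi\tau}L+\Big(\psi(s,z)-\frac1q\sum_{z'}\psi(s,z')\Big).$$
Over all timely copies of job $j$, the terms in parentheses add up to at most $16Dq\mu_j/\delta^2\le\eta N\mu_j$.

*Late copies.* We then color the late copies of time $\tau$ one by one, respecting $\prec$. Each takes a cheapest color among those in which its job has fewer than $\delta L/2$ late copies. By Lemma 7(a), at most $6\delta q$ colors are excluded. Therefore
$$\varphi(s)\le\frac{\Phi(s)}{1-6\delta}\le(2-14\eta)\tau,\qquad\text{and in particular}\quad W(s)\le2\tau. \tag{5}$$

This proves (b). Each color receives a $1/q$ fraction of a job's timely copies up to an error of $8D$, so (a) follows from Lemma 7(a).

We turn to (c). By Lemma 7(b), the machine has at most $5N/\xi$ long copies with time in $[T,4T]$. The timely ones form at most $6L/\xi$ groups, and each group contains the color at most once. Applying (5) to the last of the late ones of this color shows that there are at most $8L/\xi+1$ of those.

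The ordinary copies of one color with times in a range up to $1.25T$ have at most a $1/q$ fraction of the total size of the short copies in that range, plus $O(\xi T/\delta)$. With Lemma 7(c), this gives the third claim. The short late copies of the color with time at most $T$ have total size at most $2LT+\xi T$, by (5) applied to the last of them. With Lemma 7(b), this gives the second claim. □

## 5 Rounding with a Constant Number of Random Bits

Fix a color. In this section, copies and sums over copies are restricted to this color.

Let $Q=L/\delta$. Each job maps $\{1,\dots,Q\}$ to its copies as evenly as possible. By Lemma 10(a), a uniform element selects copy $s$ with a probability $\nu_s$ between $(1-3\delta)/L$ and $(1+3\delta)/L$.

We give each job a label, and jobs with the same label share their random numbers. The following lemma uses the two-pass argument of [KOS+17].

**Lemma 11.** *Suppose each job comes with at most $a$ nonnegative weight functions on the other jobs, and let $g$ be a positive integer. In polynomial time, one can assign labels from a set of size $(ag)^2$ with the following property. In each weight function of each job $j$, the jobs with the label of $j$ carry at most a $1/g$ fraction of the total weight.*

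*Proof.* Scale every nonzero function to total weight 1, and add the functions of each job. Go through the jobs in a fixed order. Give each job the one of $ag$ symbols on which the earlier jobs have the least weight in its summed function. Repeat this in the reverse order, and let the label be the pair of symbols. The earlier and later jobs with the label of $j$ together have weight at most $a/(ag)$. □

The *rivals* of a patient copy with time $\tau$ are the long copies of other jobs on its machine with time in $(\tau/4,\tau]$. Ordinary copies have no rivals. Two jobs are *adjacent* if they have long copies on a common machine whose times differ by a factor of at most 4. By Lemma 10, a job has at most $L^2$ adjacent jobs, and its copies have at most $L^2$ rivals in total.

We apply Lemma 11 with $g=L^5$ and the following weight functions of job $j$.

1. For each copy $s$ of $j$, a job is weighted by the total size of its copies on the machine of $s$ that precede $s$ or are ordinary with time in $(\tau_s,1.25\tau_s]$. The total weight is at most $L(\tau_s+W(s))$.
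2. For each short copy $s$ of $j$, a job is weighted by the total size of its short copies that precede $s$. The total weight is at most $4L\tau_s$.
3. A job has weight 1 if it owns a rival of a copy of $j$, or is within distance 2 of $j$ in the adjacency graph. There are fewer than $g$ such jobs, so none of them has the label of $j$.

We may take $a=8L$, which gives $64L^{12}$ labels. Each label receives two uniform elements of $\{1,\dots,Q\}$, all independent. They determine a *first draw* and a *second draw* for every job with that label.

**Rule A.** Every job uses its first draw. Each machine processes its copies in the order $\prec$, each as early as possible but not before its time.

**Rule B.** A job is *rejected* if some rival of its first draw is the first draw of another job. Rejected jobs use their second draw, and the others use their first draw. The times of patient copies are multiplied by 1.25. Each machine processes its copies in order of these modified times, with ties broken by $\prec$, each as early as possible but not before its modified time.

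Both rules respect the release dates. Under both, every copy of another job that can be processed before $s$ is counted in the first weight function. So the jobs with the label of $j$ delay $j$ by at most
$$L^{-4}\sum_{s\in S_j}(\tau_s+W(s)).$$
This is absorbed by the error terms of the next two lemmas, and we ignore the processing times of these jobs in their proofs.

**Lemma 12.** *Under Rule A, the expected starting time of job $j$ is at most*
$$\frac1L\sum_{s\in S_j}\Big(\tau_s+W(s)-\frac{U(s)}{20\xi}+O(\delta)\big(\tau_s+W(s)\big)\Big).$$

*Proof.* Condition on $j$ drawing $s$, and let $\tau=\tau_s$. This does not affect jobs with other labels. Let $Y$ be the total size of their drawn copies that precede $s$. Let $Z$ be the part of $Y$ that comes from short copies with time at most $0.9\tau$.

The starting time of $s$ is the time of some drawn copy $s'\preceq s$ plus the total size of the drawn copies from $s'$ up to, but excluding, $s$. If $\tau_{s'}\le0.9\tau$, this is at most $0.9\tau+Y$. Otherwise it is at most $\tau+Y-Z$. So $s$ starts by
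$$\tau+Y-\min\{Z,\,0.1\tau\}.$$

Suppose a copy $s'$ counted in $Z$ is drawn. Its size is at most $\xi\tau$. The drawn short copies preceding it have conditional expected size at most $5\tau$. Indeed, those whose label differs from that of $s'$ contribute at most $4(1+3\delta)\tau$ by Lemma 10(c), and those with the same label contribute at most $4\tau/L^4$ by the second weight function. Hence $E[Z^2]\le(\xi+10)\tau\,E[Z]$.

Put $u=0.1\tau$. If $E[Z]>0$, the Cauchy–Schwarz inequality gives
$$E[\min\{Z,u\}]\ge E\Big[\frac{uZ}{u+Z}\Big]\ge\frac{u\,E[Z]^2}{E[Z(u+Z)]}\ge\frac{E[Z]}{20\xi}.$$
Every copy has a nonnegative coefficient in $Y-Z/(20\xi)$. So the expectation of this expression is at most $(1+3\delta)(W(s)-U(s)/(20\xi))$. It remains to multiply by $\nu_s$ and to sum over $s$. □

**Lemma 13.** *Let $\omega=16/\xi$. Under Rule B, each copy $s$ is used with probability at least $(1-\omega)\nu_s$, and the expected starting time of job $j$ is at most*
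$$\frac1L\sum_{s\in S_j}\Big(b_s\tau_s+X(s)+U(s)+O(1/\xi)\big(\tau_s+W(s)\big)\Big).$$

*Proof.* By Lemma 10, the long copies on a machine with time in a range $[T,4T]$ have total $\nu$-mass at most $\omega$. So do the late copies of a job. The owners of the rivals of a copy have labels different from that of the copy's job. Hence, given its first draw, a job is rejected with probability at most $\omega$. It follows that $s$ is used with probability between $(1-\omega)\nu_s$ and $(1+\omega)\nu_s$.

We claim that, given both random numbers of a label $\ell$ different from that of job $k$, the probability that $k$ is rejected is at most $3\omega$. A rejection implies one of three events.

- The first draw of $k$ is late. This has probability at most $\omega$.
- Job $k$ is rejected because of a job whose label is not $\ell$. This has probability at most $\omega$, as above.
- The first draw of $k$ is long, and $k$ is rejected because of a job with label $\ell$. That job is adjacent to $k$. The jobs adjacent to $k$ have distinct labels, so there is at most one candidate, and its first draw $s'$ is fixed. Job $k$ must draw a long copy on the machine of $s'$ with time in $[\tau_{s'},4\tau_{s'}]$. This has probability at most $\omega$.

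Now let $s$ and $s'$ be copies of jobs $j$ and $k$ with different labels. If both are used, one of the following occurs.

- Both are first draws, and $s'$ is not a rival of $s$.
- Job $j$ is rejected, $s$ is its second draw, and $s'$ is one of the two draws of $k$.
- Copy $s$ is the first draw of $j$, job $k$ is rejected, and $s'$ is its second draw.

Rejections depend only on first draws. By the claim,
$$\Pr(s\text{ and }s'\text{ are used})\le\nu_s\nu_{s'}\big(\mathbf 1[s'\text{ is not a rival of }s]+9\omega\big). \tag{6}$$

Copy $s$ starts no later than its modified time plus the total size processed before it. Consider the copies of other jobs that can be processed before $s$ and are not rivals of $s$.

If $s$ is ordinary, they precede $s$, and the long ones have time at most $0.8\tau_s$. Their total size is at most $L(U(s)+X(s))$.

If $s$ is patient, they are short and precede $s$, or long with time at most $\tau_s/4$, or ordinary with time in $(\tau_s,1.25\tau_s]$. By Lemma 10(c), their total size is at most $L(U(s)+X(s)+(0.25+2\eta)\tau_s)$. The modified time of $s$ is $1.25\tau_s$ in this case.

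Including rivals, the total size is at most $L(\tau_s+W(s))$ in both cases. Summing (6) now gives the bound, since $\delta,\eta\le1/\xi$ and $U(s)+X(s)\le W(s)$. □

*Proof of Theorem 4.* Choose a color uniformly. Apply Rule B with probability $\beta$, and Rule A otherwise. Since $(1-\beta)/(20\xi)\ge\beta$, the gain of Rule A on $U(s)$ covers the loss of Rule B. The error terms have the coefficient $O(\delta)+O(\beta/\xi)$, which is at most $\eta=\beta/200$ for large $\xi$ and small $\delta$. Thus, given the color, the expected starting time of $j$ is at most $\frac1L\sum_s\varphi(s)$.

Averaging over the colors and using Lemma 10(b), we obtain the bound on the starting time required in Lemma 8. Moreover, each copy is used with probability at least $(1-\beta\omega)(1-3\delta)/N\ge(1-\eta)/N$. So Lemma 8 applies.

The sample space is uniform and has $K_0q$ points, where $K_0=\beta^{-1}Q^{128L^{12}}$. There are $O(nN)$ copies, and all steps take polynomial time. □

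## 6 Other Independent Roundings

The algorithm above was tailored to $(LP_R)$ in order to reach the rate $1/K$. If we give up the rate, Lemmas 6 and 11 apply to a whole class of algorithms.

**Theorem 14.** *For all $\varepsilon>0$ and $\Gamma\ge1$ there is a number $K$ with the following property. Let the jobs independently draw pairs $(i_j,t_j)$ with $t_j\ge r_{i_jj}$ and finite mean, such that (1) holds with right-hand side $\Gamma|I|$. Let each machine process its jobs in order of $t_j$, each as early as possible but not before $t_j$. Let $C_j^*$ be the resulting expected completion time. Then there exists a $K$-lottery with $E[C_j]\le(1+\varepsilon)C_j^*$ for all $j$.*

*Proof.* We use new parameters $1/\delta$, $1/\kappa$ and $N$, each sufficiently large in terms of $\varepsilon$, $\Gamma$ and its predecessors. Constants in $O(\cdot)$ depend only on $\Gamma$. Those in $O'(\cdot)$ may also depend on $\delta$ and $\kappa$.

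For a family of jobs on one machine, each with a time and a size, let
$$F(T)=\max_{0\le u\le T}\big(u+\text{total size with time in }[u,T]\big).$$
A further job with time $T$ starts by $F(T)$, with equality if there are no ties. In the given algorithm, ties have probability zero. Adding jobs raises $F(T)$ by at most their total size and never lowers it. Moreover, $F(T)$ exceeds the total size with time at most $T$ by an amount in $[0,T]$.

*Options.* A job whose draw has $t+p>C_j^*/\delta$ draws again until this no longer holds. By Markov's inequality, a job redraws with probability at most $\delta$. We then replace $t$ by the smallest power $\tau$ of $1+\delta$ with $\tau\ge t+\delta p$.

This gives finitely many options $o=(j,i,\tau)$, with probabilities $x_o$ and sizes $p\le\tau/\delta$. Their expected total size on a machine up to time $T$ is at most $2\Gamma T$. Let $a(o)=p+E[F(\tau)]$, where $F$ refers to the options drawn by the other jobs on machine $i$. Then $\tau\le a(o)=O(C_j^*/\delta)$. We claim that

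$$\sum_{o\text{ of }j}x_o\,a(o)\le(1+O(\delta))\,C_j^*. \tag{7}$$

Fix the draw $(i,t)$ of $j$ and its new time $\tau$. Jobs that redraw add expected size $O(\delta\tau)$. Let $Y$ be the total size originally drawn by other jobs on $i$ up to time $\tau$, so that $E[Y]\le\Gamma\tau$. A job that did not redraw and has new time in $[u,\tau]$ had its original time in $[u/(1+\delta)-\delta Y,\tau]$. So the change of times raises $F(\tau)$ by at most $\delta\tau+\delta Y$. For the original draws,
$$E[F(\tau)-F(t)]\le(1+\Gamma)(\tau-t)=O(\delta(t+p)).$$
Conditioning the draw of $j$ costs a factor of at most $1/(1-\delta)$. This proves (7).

*Copies.* An option is *small* if $p\le\kappa\tau$, and *large* otherwise. The *type* of a large option consists of its machine, its time, and its size rounded up to a power of $1+\delta$. We round the numbers $Nx_o$ by Lemma 6 with these rows:

- for each job, a row of ones and a row with coefficients $a(o)$ divided by their maximum;
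- for each type, a row of ones;
- for each machine and time $\tau$, a row with coefficients $p/(\kappa\tau)$ on the small options.

The columns have norm at most 3. Each job gets between $N-3$ and $N+3$ copies and will draw one of them uniformly. The probability of each option changes by $O(1/N)$, the total probability of each type changes by $O'(1/N)$, and (7) remains valid. The copies on a machine with time at most $T$ have total size $O(NT)+O(T/\delta^3)=O(NT)$.

*Labels.* For each copy of job $j$, say on machine $i$ with time $T$, we define two weight functions. The first weights a job by the total size of its copies on $i$ with time at most $T$. The second indicates whether the job has a large copy on $i$ with time in $[\delta T,T/\delta]$. Their total weights are $O(NT)$ and $O'(N)$.

Apply Lemma 11 with a sufficiently large $g$, depending only on $\Gamma$, $\delta$, $\kappa$ and $N$. Then the other jobs with the label of $j$ have weight at most $\kappa T$ in the first function and weight zero in the second. Each label draws an independent uniform element of $\{1,\dots,(N+3)!\}$, which selects a uniform copy for each of its jobs. The machines serve the drawn copies in order of time. The number $K$ of outcomes depends only on $\varepsilon$ and $\Gamma$.

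*Comparison.* Condition on $j$ drawing a copy of $o=(j,i,T)$. We compare $E[F(T)]$ in this lottery with its value under independent draws from $x$. In both experiments, the following changes alter $E[F(T)]$ by $O(\delta T)$.

First, delete the options with time at most $\delta T$, and in the lottery delete the jobs with the label of $j$. Second, round the large sizes up to powers of $1+\delta$. The number of times that remain depends only on $\delta$.

Third, at each remaining time, replace the total size of the small drawn options by its mean under $x$. This total has variance $O(\kappa T^2)$ in both experiments. In the lottery, this is because different labels are independent, while the first weight function bounds the cross terms within a label. The two means differ by $O(\kappa T+T/N)$. So the expected error is $O(\sqrt\kappa\,T)$ per time, which suffices because $\kappa$ is small.

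Now $F(T)$ is the same function, in both experiments, of the vector that counts the remaining large drawn options by type. There are $O'(1)$ types, and their total probability is $O'(1)$. By the second weight function, the owners of these copies have distinct labels. So both vectors are sums of independent contributions, one per job.

Call a job *heavy* if its $x$-probability on these options is at least $N^{-1/2}$. There are $O'(N^{1/2})$ heavy jobs, and the two contributions of each can be coupled with failure probability $O'(1/N)$.

A contribution that is nonzero with probability $v$ can be coupled, with failure probability at most $v^2$, to independent Poisson counts of the same means [LC60]. So the other jobs together are within total variation distance $O'(N^{-1/2})$ of a Poisson vector in each experiment. The means of these two Poisson vectors differ by $O'(N^{-1/2})$. This is because the type totals differ by $O'(1/N)$, and so do the probabilities of $j$ and of each heavy job.

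The two count vectors are therefore within total variation distance $O'(N^{-1/2})$, and the expected total sizes differ by $O'(T/N)$. Since $F(T)$ minus the total size lies in $[0,T]$, the two values of $E[F(T)]$ differ by at most $\delta T$.

Altogether, the conditional expected completion time of $j$ is at most $a(o)+O(\delta T)\le(1+O(\delta))a(o)$. Averaging over $o$ and using (7) completes the proof. □

Im and Li [IL16] use the LP whose variable $x_{ijs}$ indicates that job $j$ starts on machine $i$ at time $s$. Its constraints say that each job starts once and that at most one job runs on a machine at any time. Each job independently draws $(i,s)$ from a feasible solution and sets $t_j=s+\theta_jp_{ij}$, where $\theta_j$ has a fixed bounded density on $[0,1]$. The jobs are then sequenced as in Theorem 14. They prove that $C_j^*\le1.8786\sum_{i,s}x_{ijs}(s+p_{ij})$ for every job $j$. The capacity constraints give (1) with right-hand side $\Gamma|I|$, where $\Gamma$ is the supremum of the density.

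**Corollary 15.** *For every $\varepsilon>0$ there is a $K$ such that, for every instance and every feasible solution $x$ of this LP, there exists a $K$-lottery with*
$$E[C_j]\le(1.8786+\varepsilon)\sum_{i,s}x_{ijs}(s+p_{ij})\qquad\text{for all }j.$$

We do not know whether an arbitrary lottery on unrelated machines, with dependent machine assignments, can be shortened in the same way.
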